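# The Worst-Case Cost of Taylor Classes in Minimax Confidence Intervals for Pointwise Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimax confidence intervals for a regression function at a point $x_0\in\mathbb R^k$ are often computed over a Taylor class, which bounds the remainder of the expansion of order $\ell$ at $x_0$ only, even when the $\ell$-th derivative is known to be Lipschitz everywhere. On regular designs this lengthens the interval by a constant factor. We find the order of this factor for the worst fixed design, assuming Gaussian noise, bounded derivatives at $x_0$ and a confidence level of at least $3/4$. With the other parameters fixed, it grows as $n^{\gamma/2}$, where $\gamma=\ell/(2\ell+1)$ for $k\ge2$. On the line, $\gamma=1/3$ for odd $\ell$ and $\gamma=\frac13-\frac{2}{3\ell(2\ell+3)}$ for even $\ell$. The affine estimator tuned to the Taylor class loses the same factor in its actual error. In contrast, on any design the factor exceeds $\lambda$ at only a fraction $O(\lambda^{-2})$ of the design points, and this order is sharp for $k\ge2$.

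**Keywords:** non-parametric regression, minimax confidence intervals, direct weight optimization, irregular designs, lower bounds

## 1. INTRODUCTION

Suppose that the value $f(x_0)$ of a function $f:\mathbb R^k\to\mathbb R$ is to be recovered from
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n,$$
where the design $X=(x_1,\dots,x_n)$ is fixed and the $e_i$ are independent $N(0,\sigma^2)$ with known $\sigma$. The accuracy of an estimator $\hat f$ on a class $\mathcal F$ is the half-length of the confidence interval centred at it,
$$\mathcal R_\epsilon(\hat f;\mathcal F)=\inf\Big\{\delta:\ \sup_{f\in\mathcal F}\mathbb P_f\{|\hat f-f(x_0)|>\delta\}<\epsilon\Big\}.$$
We write $\mathcal R^*_\epsilon(\mathcal F)$ for its infimum over all estimators, and $z_\epsilon$ for the upper $\epsilon$-quantile of $N(0,1)$.

Juditsky, Nazin, Ljung and Nemirovski [2009], following Donoho [1994], construct an affine estimator whose risk on a convex class is within the factor $z_{\epsilon/2}/z_\epsilon$ of $\mathcal R_\epsilon^*$, whatever the design. In their main example, smoothness enters through a bound on the Taylor remainder at the single point $x_0$. This model goes back at least to Sacks and Ylvisaker [1978]. The Direct Weight Optimization method of Roll, Nazin and Ljung [2005] uses the same bound to handle functions with a Lipschitz gradient.

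The Taylor class is larger than the class of functions with a Lipschitz derivative, so optimality on the former leaves room for improvement on the latter. For regular designs the room is a constant factor. Optimal kernels under a bound on the second derivative were studied by Zhao [1997] and Gao [2018], and Armstrong and Kolesár [2020] compare the asymptotic constants of the two classes. Imbens and Wager [2019] optimize numerically over the smaller class on a given design. We know of no comparison that covers all designs, although validity for every design is a main attraction of these methods.

We give such a comparison. The possible improvement is a power of $n$, and we determine the power for every integer order of smoothness and every dimension. We also show that large improvements are rare when $x_0$ is typical of the design.

Section 2 defines the two classes and Section 3 states the results. Section 4 constructs the designs that give the lower bounds. The remaining proofs are in the appendix.

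## 2. PROBLEM STATEMENT

Fix an integer $\ell\ge1$ and $L>0$, and put $\beta=\ell+1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a multilinear form.

**Taylor class $\mathcal T$.** It consists of all $f$ for which some polynomial $P$ of degree at most $\ell$ satisfies
$$|f(x)-P(x)|\le \frac{L}{\beta!}|x-x_0|^\beta\ \text{ for all }x,\qquad \|D^jP(x_0)\|\le L,\quad 0\le j\le\ell .$$
For $\ell=1$ this is the class in the example of Juditsky et al. [2009, Section 4].

**Smooth class $\mathcal H$.** It consists of all $f\in C^\ell(\mathbb R^k)$ with
$$\|D^\ell f(x)-D^\ell f(x')\|\le L|x-x'|\ \text{ for all }x,x',\qquad \|D^jf(x_0)\|\le L,\quad 0\le j\le \ell .$$

By Taylor's formula, $\mathcal H\subset\mathcal T$. We study the ratio of the two minimax lengths in terms of a signal-to-noise ratio:
$$\Lambda(X,x_0)=\frac{\mathcal R^*_\epsilon(\mathcal T)}{\mathcal R^*_\epsilon(\mathcal H)}\ge1,\qquad N=\frac{L\sqrt n}{d},\qquad d=\sigma z_{\epsilon/2}.$$

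**Assumption 1.** $0<\epsilon\le1/4$, $\ n\ge4\ell+2$ and $N\ge1$.

Call $f$ *feasible* if $\sum_{i=1}^nf(x_i)^2\le d^2$, and let
$$\omega(\mathcal F)=\max\{f(x_0):\ f\in\mathcal F\text{ feasible}\}.$$
We use the following known result (Donoho [1994]; Juditsky et al. [2009], Theorem 1 and its proof). If the set $\{(f(x_0),\dots,f(x_n)):f\in\mathcal F\}$ is convex, compact and symmetric, then the affine estimator $\hat f_\epsilon$ of Juditsky et al. satisfies
$$\frac{z_\epsilon}{z_{\epsilon/2}}\,\omega(\mathcal F)\le\mathcal R^*_\epsilon(\mathcal F)\le\mathcal R_\epsilon(\hat f_\epsilon;\mathcal F)\le\omega(\mathcal F).$$

Both classes qualify; for $\mathcal H$, compactness follows from the Arzelà–Ascoli theorem. Log-concavity of the normal tail gives $\mathbb P\{N(0,1)>2z_\epsilon\}\le2\epsilon^2\le\epsilon/2$, so $z_{\epsilon/2}\le2z_\epsilon$. Hence
$$\tfrac12\,\omega(\mathcal F)\le\mathcal R^*_\epsilon(\mathcal F)\le\mathcal R_\epsilon(\hat f_\epsilon;\mathcal F)\le\omega(\mathcal F),\qquad\mathcal F\in\{\mathcal T,\mathcal H\}.\tag{1}$$

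## 3. MAIN RESULTS

Define
$$\gamma=\begin{cases}\dfrac{\ell}{2\ell+1},&k\ge2,\\[2mm] \dfrac13,&k=1,\ \ell\text{ odd},\\[2mm] \dfrac13-\dfrac{2}{3\ell(2\ell+3)},&k=1,\ \ell\text{ even}.\end{cases}\tag{2}$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For every design, $\Lambda(X,x_0)\le CN^\gamma$, where $C$ depends only on $\ell$.*

*(ii) For every $A\ge1$ there is $c>0$, depending only on $\ell$ and $A$, and a design in the unit ball around $x_0$ with at most $2\ell+1$ distinct points, such that*
$$\Lambda(X,x_0)\ge cN^\gamma .$$
*On this design, every affine estimator with $\mathcal R_\epsilon(\hat f;\mathcal T)\le A\,\mathcal R_\epsilon^*(\mathcal T)$ satisfies*
$$\mathcal R_\epsilon(\hat f;\mathcal H)\ge cN^\gamma\,\mathcal R^*_\epsilon(\mathcal H).$$

By (1), the last statement with $A=2$ applies to the estimator of Juditsky et al. tuned to $\mathcal T$. Thus the loss cannot be removed by keeping that estimator and recomputing its error bound over $\mathcal H$.

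For fixed $L,\sigma,\epsilon$, the worst ratio has the following orders.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|---|
| $k=1$ | $n^{1/6}$ | $n^{1/7}$ | $n^{1/6}$ | $n^{7/44}$ |
| $k\ge2$ | $n^{1/6}$ | $n^{1/5}$ | $n^{3/14}$ | $n^{2/9}$ |

The confidence level enters only through $N$. The worst ratio therefore still tends to infinity when $\epsilon\to0$ with $\ln(1/\epsilon)=o(n)$, although $z_{\epsilon/2}/z_\epsilon\to1$.

Next we estimate $f$ at the design points themselves. In $\Lambda(X,x_i)$, both classes are centred at $x_i$.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) For every design and every $\lambda\ge1$,*
$$\#\{i:\Lambda(X,x_i)\ge\lambda\}\le Cn\lambda^{-2},$$
*where $C$ depends only on $\ell$ and $k$.*

*(ii) Let $k\ge2$. There is $c>0$, depending only on $\ell$, such that for each $1\le\lambda\le cN^\gamma$ some design has at least $\lfloor cn\lambda^{-2}\rfloor$ such indices.*

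In particular, the average of $\Lambda(X,x_i)$ over $i$ is bounded uniformly in the design. For random designs, with risks taken conditionally on the design, we obtain the following.

**Corollary 1.** *Fix $L$, $\sigma$ and $\epsilon\le1/4$.*

*(i) If Assumption 1 holds and $x_0,x_1,\dots,x_n$ are exchangeable, then for all $\lambda\ge1$,*
$$\mathbb P\{\Lambda(X,x_0)\ge\lambda\}\le C(1+L^2/d^2)\lambda^{-2},$$
*where $C$ depends only on $\ell$ and $k$.*

*(ii) For fixed $x_0$, there is a distribution whose support contains $x_0$, and a sequence $n_j\to\infty$, such that an i.i.d. design of size $n_j$ has $\Lambda(X,x_0)\ge n_j^{\gamma/2}/\ln n_j$ with probability tending to one.*

We do not determine the best constants. The bounds on the derivatives at $x_0$ are used in the proof of Theorem 1(i).

For $\ell=1$, the gain in Theorem 1 can be obtained by convex programming. By the extension theorem of Wells [1973] (see also Le Gruyer [2009]), $u_0,\dots,u_n$ are the values of some $f\in\mathcal H$ exactly when there are vectors $g_0,\dots,g_n$ with $|u_0|,|g_0|\le L$ and
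$$u_j-u_i\le\tfrac12(g_i+g_j)^T(x_j-x_i)+\tfrac L4|x_j-x_i|^2-\tfrac1{4L}|g_j-g_i|^2\quad\text{for all }i,j.$$
These convex constraints can replace the Taylor constraints in the program of Juditsky et al.

## 4. CONSTRUCTION OF THE UNFAVOURABLE DESIGNS

From now on we rescale the observations and translate so that $L=1$ and $x_0=0$. Unless stated otherwise, the constants $c,C$ and those implied by $\asymp$ depend only on $\ell$. The constant $C_\theta$ may also depend on $\theta$.

The designs use a fact familiar from Whitney's [1934] extension problem: close points determine derivatives of a smooth function through divided differences. In $\mathcal T$ the remainders at two close points are unrelated, and this information is lost.

**Example.** Let $k=2$, $\ell=1$, $h=N^{-1/3}$ and $R=h^2/2$. With $n$ divisible by 3, put $n/3$ observations at each of $(R,0)$, $(0,h)$ and $(R,h)$.

The function that vanishes at these points and equals $R-s$ at every other point $(s,t)$ belongs to $\mathcal T$. It cannot be distinguished from its negative, so $\mathcal R_\epsilon^*(\mathcal T)\ge R$.

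The combination of sample means
$$\bar y(R,0)+\bar y(0,h)-\bar y(R,h)$$
has bias at most $Rh$ on $\mathcal H$ and standard deviation $3\sigma/\sqrt n$. Hence $\mathcal R^*_\epsilon(\mathcal H)\le7/(2N)$ and $\Lambda\ge N^{1/3}/7$.

The general construction is as follows.

**Proposition 1.** *Let $0<\theta\le1$ and $N\ge N_0(\ell)$. There are a set $S$ of at most $2\ell+1$ nonzero points of the unit ball and a polynomial $P\in\mathcal H$ of degree at most $\ell$, with $R=P(0)>0$, such that:*

*(a) $|P(x)|\le\theta|x|^\beta/\beta!$ on $S$;*

*(b) if $f\in\mathcal T$ and $|f|\le1/N$ on $S$, then $|f(0)|\le CR$;*

*(c) if $f\in\mathcal H$ and $|f|\le1/N$ on $S$, then $|f(0)|\le C_\theta RN^{-\gamma}$.*

*The set $S$ shrinks to the origin as $N\to\infty$.*

*Proof.* In all cases define $h$ by $h^\beta=N^{\gamma-1}$. We use the Lagrange interpolation bound: if $V\subset(0,1]$ has $m$ points and $g^{(m-1)}$ is $K$-Lipschitz on $[0,1]$, then
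$$|g(0)|\le\sum_{s\in V}|g(s)|\prod_{s'\in V\setminus\{s\}}\frac{s'}{|s'-s|}+\frac K{m!}\prod_{s\in V}s.\tag{3}$$

**1) The case $k\ge2$.** Here $h^{2\ell+1}=1/N$. Work in the plane of the first two coordinates $(s,t)$. For later use, allow any $R\in[1/N,h^\beta]$. Put $\delta=\theta h^\beta/\beta!$ and
$$P=R-s,\qquad S=\{(R,0)\}\cup\{(R,jh),\ (R+\delta,jh):1\le j\le\ell\}.$$
Property (a) is immediate. Property (b) follows from $|f(0)-f(R,0)|\le CR$ and $1/N\le R$.

For (c), note that the gradient of $f\in\mathcal H$ is $C$-Lipschitz on the unit ball. Hence $g(t)=\partial_sf(R,t)$ satisfies
$$|g(jh)|\le\frac2{N\delta}+C\delta\le C_\theta h^\ell,\qquad1\le j\le\ell .$$
Since $g^{(\ell-1)}$ is 1-Lipschitz, (3) gives $|g(0)|\le C_\theta h^\ell$. Therefore
$$|f(0)|\le|f(R,0)|+R|g(0)|+CR^2\le C_\theta/N.\tag{4}$$
With $R=h^\beta$, this is (c).

**2) The case $k=1$, $\ell$ odd.** Let $p=\beta/2$ and
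$$P(x)=c_0\prod_{j=1}^p(jh-x),\qquad S=\{jh,\ jh+\delta:1\le j\le p\},\qquad\delta=c_1\theta h^{\beta+1}/R .$$
Choose $c_0=c_0(\ell)>0$ so that $P\in\mathcal H$. Then $R\asymp h^p=N^{-\gamma}$, and $\delta/h\to0$ as $N\to\infty$.

On $S$ we have $|P|\le CR\delta/h$, which gives (a) for small $c_1=c_1(\ell)$.

For (b), let $Q$ be the Taylor polynomial of $f$. Its derivatives are bounded on $[0,1]$, and $|Q(jh)|\le1/N+Ch^\beta\le Ch^\beta$. Applying (3) to $Q$ at the roots of $P$ gives $|f(0)|\le C(h^\beta+h^p)\le CR$.

For (c), apply (3) to $f$ at all $\beta$ points of $S$. Each weight is at most $Ch/\delta$, so
$$|f(0)|\le C_\theta\frac{R}{Nh^\beta}+Ch^{2p}\le C_\theta RN^{-\gamma}.$$

**3) The case $k=1$, $\ell$ even.** Now $\beta$ is odd, so $\beta$ nodes cannot all be paired. We use $p=(\beta-3)/2$ pairs and one triple, placed at the larger scale $b=N^{-1/(2\beta+1)}$. By (2),
$$\frac{p(1-\gamma)}\beta+\frac2{2\beta+1}=\gamma,\qquad\text{that is,}\qquad h^pb^2=N^{-\gamma}.$$
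Put
$$P(x)=c_0(b-x)\prod_{j=1}^p(jh-x),\qquad S=\{jh,\ jh+\delta:1\le j\le p\}\cup\{b,\ b+\delta',\ b+2\delta'\},$$
where $\delta=c_1\theta h^{\beta+1}/R$ and $\delta'=c_1\theta b^{\beta-p}$, and $c_0$ is chosen as before. Then $R\asymp h^pb$, and the ratios $h/b$, $\delta/h$ and $\delta'/b$ tend to zero.

On the pairs $|P|\le CR\delta/h$, and on the triple $|P|\le Cb^p\delta'$. This gives (a) for small $c_1$.

For (b), interpolate $Q$ at the roots of $P$ again. The nodes $jh$ have bounded weights. The node $b$ has weight at most $C(h/b)^p$, and $|Q(b)|\le Cb^\beta$. Hence
$$|f(0)|\le C(h^\beta+h^pb^{\beta-p}+h^pb)\le CR.$$

For (c), apply (3) to $f$ on $S$. As in case 2, the pairs contribute at most $C_\theta RN^{-\gamma}$. The triple contributes at most
$$\frac CN\Big(\frac hb\Big)^{2p}\Big(\frac b{\delta'}\Big)^2\le C_\theta h^{2p}b^3,$$
and the remainder term is at most $Ch^{2p}b^3$. Since $h^{2p}b^3\asymp RN^{-\gamma}$, (c) follows. ∎

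*Proof of Theorem 1(ii).* For $N<N_0$ both claims are trivial with a small $c$. Otherwise spread the observations as evenly as possible over $S$. Every feasible $f$ then has $|f|\le C/N$ on $S$. Both classes are closed under multiplication by numbers in $[0,1]$, so (b) and (c) give
$$\omega(\mathcal T)\le C_0R,\qquad\omega(\mathcal H)\le C_\theta RN^{-\gamma},$$
where $C_0\ge1$ does not depend on $\theta$.

By (a), the function equal to $0$ on $S$ and to $P$ elsewhere belongs to $\mathcal T$. It is feasible, so $\omega(\mathcal T)\ge R$. Take $\theta=1/(2AC_0)$. The bound on $\Lambda$ now follows from (1).

Let $\hat f=\varphi_0+\sum_i\varphi_iy_i$. Its risk is at least its absolute bias, because the noise is symmetric and $\epsilon<1/2$. Comparing $f$ and $-f$ gives
$$\mathcal R_\epsilon(\hat f;\mathcal F)\ge\Big|\sum_i\varphi_if(x_i)-f(0)\Big|\quad\text{for all }f\in\mathcal F,\qquad\mathcal F\in\{\mathcal T,\mathcal H\}.\tag{5}$$
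By (a), the function equal to $P/\theta$ on $S$ and to $0$ elsewhere belongs to $\mathcal T$. If $\mathcal R_\epsilon(\hat f;\mathcal T)\le A\mathcal R^*_\epsilon(\mathcal T)$, then (5) yields
$$\Big|\sum_i\varphi_iP(x_i)\Big|\le\theta AC_0R=R/2 .$$
Applying (5) to $P\in\mathcal H$ gives $\mathcal R_\epsilon(\hat f;\mathcal H)\ge R/2\ge cN^\gamma\mathcal R_\epsilon^*(\mathcal H)$. ∎

On these designs, intervals of random length do not help. Any interval with coverage $1-\epsilon$ on $\mathcal T$ contains both $R$ and $-R$ with probability at least $1-2\epsilon$ when $f=0$. This is an instance of the limits on adaptation studied by Armstrong and Kolesár [2018].

*Proof of Theorem 2(ii).* Use case 1 with $\theta=1$ and $R=C_1\lambda/N$, where $C_1\ge2$ is chosen below. For small $c$, the condition $1\le\lambda\le cN^\gamma$ ensures that $N\ge N_0$ and $R\le h^\beta$.

Put $\lfloor d^2/R^2\rfloor=\lfloor n/(C_1\lambda)^2\rfloor\le n/2$ observations at the origin, and spread the others evenly over $S$. The function equal to $0$ on $S$ and to $P$ elsewhere is still feasible, so $\omega(\mathcal T)\ge R$. By (4), $\omega(\mathcal H)\le C/N$. Thus $\Lambda(X,0)\ge C_1\lambda/(2C)\ge\lambda$ when $C_1$ is large enough. ∎

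## REFERENCES

T.B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

T.B. Armstrong and M. Kolesár. Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics*, 11:1–39, 2020.

D.L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

W.Y. Gao. Minimax linear estimation at a boundary point. *J. Multivariate Anal.*, 165:262–269, 2018.

G. Imbens and S. Wager. Optimized regression discontinuity designs. *Rev. Econ. Stat.*, 101:264–278, 2019.

A. Juditsky, A. Nazin, L. Ljung and A. Nemirovski. Minimax confidence intervals for pointwise nonparametric regression estimation. *15th IFAC Symposium on System Identification*, Saint-Malo, 2009. Report LiTH-ISY-R-2908.

E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 19:1101–1118, 2009.

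J. Roll, A. Nazin and L. Ljung. Nonlinear system identification via direct weight optimization. *Automatica*, 41:475–490, 2005.

J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. *Ann. Statist.*, 6:1122–1137, 1978.

J.C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 8:135–152, 1973.

H. Whitney. Differentiable functions defined in closed sets. I. *Trans. Amer. Math. Soc.*, 36:369–387, 1934.

L.H. Zhao. Minimax linear estimation in a white noise problem. *Ann. Statist.*, 25:745–755, 1997.

## APPENDIX

Fix a smooth cut-off $\psi(x)=\psi_0(|x|^2)$ with values in $[0,1]$, equal to 1 for $|x|\le1/2$ and to 0 for $|x|\ge1$. The norms of its derivatives are bounded independently of $k$.

For Theorem 1(i), let $f\in\mathcal T$ be feasible with $f(0)=R=\omega(\mathcal T)\in(0,1]$, and let $P$ be its Taylor polynomial. It suffices to find a smooth $g$ such that, everywhere,
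$$\|D^jg\|\le C\ \ (0\le j\le\beta),\qquad|g|\le C(|f|+1/N),\qquad g(0)\ge RN^{-\gamma}.\tag{A.1}$$
Indeed, $\sqrt n/N=d$, so a small constant multiple of $g$ is a feasible element of $\mathcal H$, and (1) applies.

### A.1 Proof of Theorem 1(i) for $k\ge2$

Let $h=N^{-1/(2\ell+1)}\le1$, so that $h^\ell=N^{-\gamma}$.

If $R\le h$, take $g(x)=h^\ell P(x)\psi(x/h)$. For $|x|\le h$ and $j\ge0$ we have $\|D^jP(x)\|\le Ch^{1-j}$, so $\|D^jg\|\le Ch^{\beta-j}$. Also $g(0)=Rh^\ell$ and
$$|g|\le h^\ell(|f|+h^\beta)\le|f|+1/N .$$

If $R>h$, take $g(x)=R^\beta\psi(8x/R)$. For $|x|\le R/8$ we have $|f(x)-R|\le e^{|x|}-1\le R/4$, so $|g|\le2|f|$. Moreover $\|D^jg\|\le CR^{\beta-j}$ and $g(0)\ge Rh^\ell$.

In both cases (A.1) holds. ∎

This argument also gives $\Lambda\le CN^{\ell/(2\ell+1)}$ for $k=1$. In that case we may therefore assume $N\ge2$.

### A.2 Choice of multiplicities

On the line, $g$ is obtained by raising the multiplicities of the small roots of $P$ and cutting off before the remaining roots. Higher multiplicities make $g$ smaller near the roots but make it grow faster. The next lemma balances these effects on a logarithmic scale.

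Let $\gamma$ be the exponent (2) for $k=1$, and put
$$\kappa=\frac\gamma{1-\gamma},\qquad\eta=\beta\Big(\frac12-\kappa\Big)=\begin{cases}0,&\beta\text{ even},\\[1mm] \dfrac{3}{2(2\beta-1)},&\beta\text{ odd}.\end{cases}$$

**Lemma 1.** *Let $0\le m\le\ell$ and $\tau_1\ge\dots\ge\tau_m>\tau_{m+1}=0$, and define*
$$u(\tau)=\tau-\frac1\beta\sum_{i=1}^m\min(\tau,\tau_i),\qquad\tau\ge0.$$
*There are $p\in\{0,\dots,m\}$ and positive integers $j_1,\dots,j_p$ with sum at most $\beta$ such that the function*
$$v(\tau)=\frac1\beta\sum_{i=1}^p(j_i-1)(\tau_i-\tau)_+$$
*satisfies*
$$(j_i-1)u(\tau_i)\ge1-\tau_i+v(\tau_i),\qquad1\le i\le p,\tag{A.2}$$
$$u(\tau_{p+1})+v(\tau_{p+1})\le\kappa.\tag{A.3}$$

*Proof.* Note that $u\ge0$. Put $\Delta(j,\tau)=j/2-(j-1)\tau$. Call an integer $j\ge0$ *good at $\tau$* if either $j$ is even and $\Delta(j,\tau)\ge0$, or $j$ is odd and $\Delta(j,\tau)\ge\eta$. The integers 0 and 1 are good at every $\tau\ge0$, and every $j$ is good at $\tau=0$.

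We choose the $j_i$ successively, starting with $p=0$. Suppose that $j_1,\dots,j_p$ satisfy (A.2), that each $j_i$ is good at $\tau_i$, and that $r=\beta-\sum_{i\le p}j_i\ge0$. If (A.3) holds, stop. Otherwise write $\tau=\tau_{p+1}$, so that
$$u(\tau)+v(\tau)>\kappa.\tag{A.4}$$
Since $\beta u(\tau)\le(\beta-p-1)\tau$, this implies
$$\beta\kappa<\sum_{i\le p}(j_i-1)\tau_i+(r-1)\tau,$$
or equivalently
$$\sum_{i\le p}\Delta(j_i,\tau_i)+\Delta(r,\tau)<\eta .$$
If $\beta$ is even then $\eta=0$, and if $\beta$ is odd then one of $j_1,\dots,j_p,r$ is odd. In either case $r$ is not good at $\tau$. In particular $r\ge2$ and $p<m$.

*Claim. If $2\le j\le r$ and*
$$(j-2)u(\tau)<1-\tau+v(\tau),\tag{A.5}$$
*then $j$ is good at $\tau$.*

Goodness of an earlier $j_i\ge2$ gives $\tau_i\le1$. If $\tau\ge1$, then $v(\tau)=0$ and (A.5) is impossible. So $\tau<1$.

For $j_i\ge2$, goodness and $j_i-1\ge j_i/2$ give
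$$(j_i-1)(\tau_i-\tau)\le j_i(1-\tau)/2.$$
This also holds for $j_i=1$. Summing over $i$ gives $v(\tau)\le\frac{\beta-j}{2\beta}(1-\tau)$. Combining this with (A.4) and (A.5),
$$(j-2)\kappa\le1-\tau+(j-1)v(\tau)\le(1-\tau)\Big(1+\frac{(j-1)(\beta-j)}{2\beta}\Big).\tag{A.6}$$
We now use the identity $\Delta(j,\tau)=(j-1)(1-\tau)-(j-2)/2$.

- For $j=2$, we have $\Delta=1-\tau>0$.
- For $j=3$, (A.6) gives $\Delta\ge\frac{2\beta\kappa}{2\beta-3}-\frac12$. This is positive for even $\beta$. For odd $\beta$ we have $2\beta\kappa=\frac{(2\beta-3)(\beta+1)}{2\beta-1}$, and the bound equals $\eta$.
- For $j\ge4$ we have $\beta\ge4$, so $\kappa\ge7/15$ and $\eta\le1/6$. By (A.6), $1-\tau\ge2(j-2)\kappa/(j+1)$, whence
$$\Delta\ge(j-2)\Big(\frac{14}{15}\cdot\frac{j-1}{j+1}-\frac12\Big).$$
This is positive for $j=4$ and at least $11/30$ for $j\ge5$.

The claim is proved.

Since $r$ is not good, (A.5) fails for $j=r$. Hence the least positive integer $j$ with $(j-1)u(\tau)\ge1-\tau+v(\tau)$ is at most $r-1$. Take it as $j_{p+1}$. It either equals 1 or satisfies (A.5), so it is good at $\tau$. Appending it does not change $v(\tau_i)$ for $i\le p+1$, so the inductive hypotheses persist. The procedure stops at some $p\le m$. ∎

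### A.3 Proof of Theorem 1(i) for $k=1$

Factor $P(x)=R\prod_\zeta(1-x/\zeta)$ over its complex roots, counted with multiplicity. For $t>0$ put
$$M(t)=R\prod_\zeta\max(1,t/|\zeta|),\qquad\mu(t)=t^\beta/M(t).$$
There are at most $\ell$ roots, so $\mu(t)/t$ is nondecreasing. Hence there is a unique $t_0$ with $\mu(t_0)=1$, and $\mu(t)\le t/t_0$ for $t\le t_0$. Jensen's formula gives $M(1)\le\max_{|z|=1}|P(z)|\le e$, so $t_0\le e$.

Let $B=N^{1-\gamma}$, so that $B^\kappa=N^\gamma$ and $B^{1+\kappa}=N$. Put $t(\tau)=t_0B^{-\tau/\beta}$. List the roots of modulus less than $t_0$ as $\zeta_1,\dots,\zeta_m$ in order of increasing modulus, and write $|\zeta_i|=t(\tau_i)$. With $u$ as in Lemma 1,
$$\mu(t(\tau))=B^{-u(\tau)},\qquad\tau\ge0.$$

Take $p$, $j_i$ and $v$ from the lemma, and set $\bar t=t(\tau_{p+1})\le e$. All roots other than $\zeta_1,\dots,\zeta_p$ have modulus at least $\bar t$. Define
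$$q(x)=RN^{-\gamma}\prod_{i\le p}(1-x/\zeta_i)^{j_i},\qquad F(t)=RN^{-\gamma}\prod_{i\le p}\max(1,t/|\zeta_i|)^{j_i}.$$
For $\tau\ge\tau_{p+1}$,
$$F(t(\tau))=M(t(\tau))B^{v(\tau)-\kappa}=t_0^\beta B^{-\tau+u(\tau)+v(\tau)-\kappa}.$$
Since $u\ge0$ and $v$ is nonincreasing, (A.2) and (A.3) give
$$F(\bar t)\le\bar t^{\,\beta},\qquad F\le M\ \text{ on }(0,\bar t\,],\qquad F(|\zeta_i|)\,\mu(|\zeta_i|)^{j_i}\le e^\beta/N\quad(i\le p).\tag{A.7}$$

We verify (A.1) for
$$g(x)=\psi(2^\beta x/\bar t)\operatorname{Re}q(x).$$
Clearly $g(0)=RN^{-\gamma}$. On the complex disc of radius $\bar t$ we have $|q|\le2^\beta F(\bar t)\le2^\beta\bar t^{\,\beta}$. Cauchy's estimates then give $|g^{(j)}|\le C\bar t^{\,\beta-j}\le C$ for $j\le\beta$.

It remains to bound $|q(x)|$ for $0<|x|\le2^{-\beta}\bar t$. For each root put
$$\rho_\zeta=\frac{|1-x/\zeta|}{\max(1,|x|/|\zeta|)}\le2 .$$
If $\rho_\zeta<1/2$, then $|x|/2<|\zeta|<2|x|<\bar t$, so $\zeta$ is one of $\zeta_1,\dots,\zeta_p$. We have
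$$|P(x)|=M(|x|)\prod_\zeta\rho_\zeta,\qquad|q(x)|=F(|x|)\prod_{i\le p}\rho_{\zeta_i}^{j_i}.$$
Since $j_i\ge1$ and $F\le M$, it follows that $|q(x)|\le C|P(x)|$.

If $|P(x)|\ge2|x|^\beta$, then $|f(x)|\ge|P(x)|/2$, and so $|q(x)|\le C|f(x)|$.

Otherwise $\prod_\zeta\rho_\zeta<2\mu(|x|)\le2^{-\ell}$. The set $I=\{i\le p:\rho_{\zeta_i}<1/2\}$ is then nonempty, and $\prod_{i\in I}\rho_{\zeta_i}\le C\mu(|x|)$. Choose $a\in I$ with the smallest $j_a$. Then
$$|q(x)|\le CF(|x|)\,\mu(|x|)^{j_a}\le CF(|\zeta_a|)\,\mu(|\zeta_a|)^{j_a}\le C/N .$$
The second inequality holds because $F$ and $\mu$ change by bounded factors when their argument changes by a factor of at most 2. The third is (A.7). This proves (A.1). ∎

### A.4 Proof of Theorem 2(i)

The proof combines the standard trace–rank inequality with a Vitali-type covering argument. Constants may now depend on $k$.

Let $R_i\le1$ and $r_i>0$ be the values of $\omega(\mathcal T)$ and $\omega(\mathcal H)$ at the point $x_i$. Call $i$ *bad* if $R_i\ge\lambda r_i$. By (1), it suffices to show that there are at most $Cn\lambda^{-2}$ bad indices when $\lambda$ exceeds a large constant.

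Assign each bad $i$ to the dyadic cube $Q\ni x_i$ whose side $h_Q$ satisfies $h_Q^\beta\le r_i<(2h_Q)^\beta$. We consider only cubes that receive an index. Let $m_Q$ be the number of indices assigned to $Q$, and put $w_Q=d^2h_Q^{-2\beta}$.

*Step 1: each cube receives few indices.* For each $i$ assigned to $Q$, scaling down an optimal function gives a feasible $f_i$ in the Taylor class at $x_i$ with $f_i(x_i)=\lambda h_Q^\beta$. Let $P_i$ be its Taylor polynomial.

The matrix $G=(P_i(x_j))$, indexed by the indices assigned to $Q$, has rank at most $\binom{k+\ell}{\ell}$. Its trace is $m_Q\lambda h_Q^\beta$. Since $|P_i-f_i|\le Ch_Q^\beta$ on $Q$,
$$\sum_{i,j}G_{ij}^2\le2m_Qd^2+Cm_Q^2h_Q^{2\beta}.$$
The inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum_{i,j}G_{ij}^2$ gives $\lambda^2m_Q\le C(w_Q+m_Q)$. For large $\lambda$, therefore,
$$m_Q\le Cw_Q\lambda^{-2}.\tag{A.8}$$

*Step 2: many design points lie near each cube.* Let $i$ be assigned to $Q$. Then $2r_i\le2/\lambda\le1$. For a large constant $C_1$, the function $2r_i\psi\big((x-x_i)/(C_1h_Q)\big)$ belongs to the smooth class at $x_i$. Its value at $x_i$ exceeds $r_i$, so it is not feasible. Hence its support contains more than $d^2/(4r_i^2)\ge cw_Q$ design points. This support lies in the cube $Q^*$ concentric with $Q$ and of side $(2C_1+1)h_Q$.

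*Step 3: summation over scales.* Go through the cubes in order of increasing size, and select $Q$ whenever $Q^*$ is disjoint from the enlargements of all cubes selected earlier. By Step 2, the selected cubes have total weight at most $Cn$.

Every $Q^*$ meets the enlargement of a selected cube $Q_0$ with $h_{Q_0}\le h_Q$. For given $Q_0$ and $j\ge0$, this happens for at most $C$ dyadic cubes of side $2^jh_{Q_0}$, each of weight $4^{-j\beta}w_{Q_0}$. Thus $\sum_Qw_Q\le Cn$, and (A.8) completes the proof. ∎

### A.5 Proof of Corollary 1

(i) Let $X'=(x_0,x_1,\dots,x_n)$ and $a=(1+L^2/d^2)^{1/2}$. In both classes $|f(x_0)|\le L$. So if $f$ is feasible for $X$, then $f/a$ is feasible for $X'$. Conversely, feasibility for $X'$ implies feasibility for $X$. By (1), $\Lambda(X,x_0)\le4a\Lambda(X',x_0)$. Now apply Theorem 2(i) to $X'$ and use exchangeability.

(ii) Constants may here depend on $L,\sigma,\epsilon$. We choose an increasing sequence $n_j$ inductively, starting with $n_0=1$. Let $\pi_j=2^{-j}/n_{j-1}$. Let $S_j,P_j,R_j$ be given by Proposition 1 with $\theta=1$ and sample size $n_j$. Take the distribution proportional to $\sum_{j\ge1}\pi_j\,\mathrm{Unif}(S_j)$. Its support contains the origin, and $1/2\le\sum_j\pi_j\le1$.

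A sample of size $n_j$ contains a draw from a component of index greater than $j$ with probability at most $2^{1-j}$. If $n_j$ is large enough, then with probability at least $1-2^{-j}$ each point of $S_j$ is drawn at least $c\pi_jn_j$ times. Suppose that the first event fails and the second occurs.

Let $\varrho_j>0$ be the distance from the origin to $S_1\cup\dots\cup S_{j-1}$, with $\varrho_1=1$. Since $|P_j|\le e$ on the unit ball, the function equal to $0$ on the design and to $c\varrho_j^\beta P_j$ elsewhere belongs to $\mathcal T$. Together with Proposition 1(c), this gives
$$\omega(\mathcal T)\ge c\varrho_j^\beta R_j,\qquad\omega(\mathcal H)\le C\pi_j^{-1/2}R_jn_j^{-\gamma/2}.$$
Hence $\Lambda\ge c\varrho_j^\beta\pi_j^{1/2}n_j^{\gamma/2}$. The numbers $\varrho_j$ and $\pi_j$ are fixed before $n_j$ is chosen, so we may also require $c\varrho_j^\beta\pi_j^{1/2}\ge1/\ln n_j$. ∎
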